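# Embedded Trees Beyond Walk-Summability: The Power of Adaptivity and the Undecidability of Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which Gaussian graphical models the Embedded Trees algorithm can solve when the only freedom is the choice of tree at each iteration. In walk-summable models every choice works. Chandrasekaran, Johnson and Willsky found experimentally that adaptively chosen trees succeed on more models than fixed ones. We prove this in a strong form: on an open set of models their adaptive rule converges for every input, while every sequence of trees fixed in advance diverges for almost every input. Our main result is that the existence of a convergent sequence of trees is *undecidable*. This holds for adaptive and non-adaptive sequences alike, on one fixed graph, for models with condition number below 3 that are arbitrarily close to being walk-summable. Consequently, no computable amount of lookahead guarantees progress in all the models that the algorithm can solve.

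## 1 Introduction

Estimating the mean of a Gaussian graphical model amounts to solving $Jx=h$ for a positive-definite matrix $J$. The Embedded Trees (ET) algorithm [2] does so by exact inference on a sequence of trees embedded in the graph. Chandrasekaran, Johnson and Willsky [1, 4] showed that every sequence converges if the model is walk-summable [3], a result in the tradition of chaotic relaxation [5]. They also proposed selecting each tree from the current residual, and in simulations this rule often converged where fixed trees did not. Their work leaves three questions. Does adaptivity really enlarge the class of solvable models? Which non-walk-summable models can be solved by ordering the computation suitably? What is gained by choosing $K$ trees jointly? Later methods for such models, including diagonal loading [6] and feedback message passing [7], use different iterations and do not address these questions.

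We show that adaptivity does enlarge the class, even when the competing sequence is non-periodic and designed with full knowledge of $J$ (Theorem 1). We then show that no algorithm can recognize the models that admit a convergent sequence (Theorem 2). Walk-summability is the condition $\varrho(\bar R)<1$ on a spectral radius, and undecidability sets in at $\varrho(\bar R)<1+\eta$ for every $\eta>0$. Finally, choosing $K$ trees jointly solves every solvable model for some $K$, but no computable $K$ guarantees progress (Proposition 2 and Corollary 1).

The closest earlier results concern switched linear systems. For arbitrary finite sets of matrices, Stanford and Urbano [8] separated state-dependent from fixed switching by a determinant argument, which we adapt. Tsitsiklis and Blondel [9] and Jungers and Mason [10] proved the two corresponding stabilization problems undecidable. Those reductions choose each matrix freely. In ET, one matrix $J$ determines exponentially many iteration matrices, all self-adjoint in a common inner product, and any of them may be used. The main work is therefore to show that the unintended trees are useless. We do this with an indefinite version of the classical energy identity for matrix splittings. We also borrow Paterson's matrix encoding of words [11] and Turakainen's idea of hiding a computation in subdominant modes [12].

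## 2 Background

A *valid model* on a graph $\mathcal G=(V,\mathcal E)$ is a positive-definite matrix $J$ whose off-diagonal support is $\mathcal E$. When $J$ has unit diagonal we write $J=I-R$. The model is *walk-summable* if $\varrho(\bar R)<1$, where $\bar R$ is the entrywise absolute value of $R$ and $\varrho$ is the spectral radius. Unmarked norms are Euclidean or spectral, $\|e\|_J^2=e^TJe$ is the *energy* of $e$, and $\mathbf 1$ is the all-ones vector.

### 2.1 Embedded Trees algorithm

For $S\subset\mathcal E$, let $J_S$ retain the diagonal of $J$ and its entries on $S$. A *schedule* is a sequence $S_1,S_2,\dots$ of forests with each $J_{S_n}$ invertible. Starting from $\hat x^{(0)}=0$, the ET iteration is

$$\hat x^{(n)}=\hat x^{(n-1)}+J_{S_n}^{-1}\big(h-J\hat x^{(n-1)}\big).$$

It commutes with diagonal rescaling of the variables. The error $e^{(n)}=J^{-1}h-\hat x^{(n)}$ satisfies

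$$e^{(n)}=-T_{S_n}e^{(n-1)},\qquad T_S=J_S^{-1}J-I .$$

For a finite sequence, or *word*, $w=(S_1,\dots,S_n)$ we put $T_w=T_{S_n}\cdots T_{S_1}$.

The *adaptive rule* of [1] computes the residual $r=Je^{(n-1)}$ and takes $S_n$ to be a maximum-weight spanning tree for the weights

$$\sigma_{u,v}=\big(|r_u|+|r_v|\big)\frac{|R_{u,v}|}{1-|R_{u,v}|}.\tag{1}$$

We will use the fact that forests capture little of a dense, weak interaction. By the Frobenius bound, a symmetric matrix supported on the edges of a forest, with entries of size at most $t$, has norm at most $t\sqrt{2|V|}$.

### 2.2 Post correspondence

An instance of Post's problem consists of pairs $(x_j,y_j)$ of words over $\{1,2\}$. It is *solvable* if $x_{j_1}\cdots x_{j_n}=y_{j_1}\cdots y_{j_n}$ for some nonempty index sequence. Solvability is undecidable for seven pairs [15].

Read words as ternary integers, which is injective. Appending the $j$th pair acts linearly on the vector $(X,Y,1)$ of current values, by an integer matrix $D_j$. Define $10\times10$ matrices and vectors by

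$$B_j=(D_j\otimes D_j)\oplus0,\quad a=(0,0,1)^{\otimes2}\oplus1,\quad b=\big((1,-1,0)^{\otimes2}-(0,0,1)^{\otimes2}\big)\oplus1 .$$

Then $b^Ta=0$, and $b^TB_{j_n}\cdots B_{j_1}a=(X-Y)^2-1$ for $n\ge1$. This number is $-1$ on solutions and is nonnegative otherwise.

## 3 Energy Analysis of the Embedded Trees algorithm

Let $H_S=2J_S-J$. This is the matrix $J$ with the signs of its cut edges reversed. Fix a $J$-orthogonal decomposition $\mathbb R^V=\mathcal V_-\oplus\mathcal V_+$, write $e=e_-+e_+$, and define the *split energy*

$$Q(e)=\|e_-\|_J^2-\|e_+\|_J^2 .$$

**Proposition 1** *With $d=J_S^{-1}Je$,*

$$Q(T_Se)-Q(e)=d_+^TH_Sd_+-d_-^TH_Sd_- .\tag{2}$$

**Proof**: We have $T_Se=d-e$ and $J(d-2e)=-H_Sd$. For either sign, therefore, $\|d_\pm-e_\pm\|_J^2-\|e_\pm\|_J^2=-d_\pm^TH_Sd$. Subtracting the two identities cancels the cross terms. $\square$

When $\mathcal V_-=\{0\}$, this is the classical identity [13]

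$$\|T_Se\|_J^2=\|e\|_J^2-d^TH_Sd .\tag{3}$$

So every schedule converges if $H_S\succ0$ for all forests $S$, as happens in walk-summable models. The condition is also necessary, since repeating $S$ converges for all $h$ only if $H_S\succ0$ [2]. Whether *every* schedule converges is thus decidable.

Identity (3) also shows that the experiment in [1] does not separate adaptive from fixed schedules. It uses a 16-cycle with additional edges between nodes two steps apart. For the matching $S=\{\{1,2\},\{3,4\},\dots\}$, the remaining edges form a cut. Hence $H_S$ is obtained from $J$ by changing the signs of some variables, and this single forest converges for every valid model on that graph.

We need one fact about long products. It is an elementary case of the contraction of complex cones [14].

**Lemma 1** *Let $P$ be the orthogonal projection onto a unit vector $v$. Let $A$ be a nonempty product of complex matrices, each within $1/10$ of $P$, and put $a_0=\langle v,Av\rangle$. Then $a_0\ne0$ and $\|A\|\le3|a_0|$. Moreover, $\|A\|\le7\|Ae\|/\|e\|$ for every $e\neq0$ with $\|e-Pe\|\le\|Pe\|/2$.*

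**Proof**: Let $z\perp v$ with $\|z\|\le1$. Each factor maps $v+z$ to a nonzero multiple of $v+z'$, with $z'\perp v$ and $\|z'\|\le1/2$. Hence so does $A$. The affine function $z\mapsto\langle v,A(v+z)\rangle$ has no zero on the complex unit ball, so $|\langle v,Az\rangle|\le|a_0|\|z\|$. This gives $\|Av\|\le\sqrt5|a_0|/2$ and $\|A(v\pm z)\|\le\sqrt5|a_0|$, whence $\|A\|\le3|a_0|$. For $\|z\|\le1/2$ it also gives $\|A(v+z)\|\ge|a_0|/2$, which proves the last claim. $\square$

## 4 Adaptive algorithms

We construct a model with two nearly neutral modes. Every forest expands area in their plane, but rule (1) always finds a tree that shortens the current error.

**Theorem 1** *There is a nonempty open set of valid unit-diagonal models with both of the following properties.*

*(a) Rule (1) converges geometrically for every $h$, however ties are broken.*

*(b) For every fixed schedule, the error grows exponentially for almost every $h$.*

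By Fubini's theorem, (b) also covers random schedules that are independent of $h$.

**Proof**: Let $\alpha>0$ be small and $N=\lceil\alpha^{-4}\rceil$. All implied constants are absolute. Let $A$ be the adjacency matrix of $N$ disjoint triangles, let $\Pi=I_3-\mathbf 1\mathbf 1^T/3$, and set

$$J=I-\alpha A+\Big(1+\frac{2\alpha}3\Big)\frac{\mathbf 1\mathbf 1^T-I_N}{N}\otimes\Pi,\qquad P=\frac{\mathbf 1\mathbf 1^T}{N}\otimes\Pi .$$

Here $P$ is a projection of rank two, $AP=-P$, and $J=I+P+O(\alpha)\succ0$. The graph is complete. Edges between different triangles have entries $O(1/N)$, so they contribute $O(\alpha^2)$ in norm to any $J_S$. Let $A'_S$ be the adjacency matrix of the triangle edges omitted by the forest $S$. Then $J_S=I+O(\alpha)$ and

$$H_S=I-P+\alpha E_S+O(\alpha^2),\qquad E_S=2A'_S-A-\tfrac23P .\tag{4}$$

*Adaptive convergence*: Let $r$ be the residual, let $z=(I-P)r$, and let $S$ be chosen by (1). An edge between triangles has $\sigma\le2\|r\|/N$. Call a triangle *large* if it contains a vertex with $|r_w|>2\|r\|/(\alpha N)$. At least two of its edges outweigh all edges between triangles. By Kruskal's algorithm, $S$ omits exactly one of its edges $\{u,v\}$, and the opposite vertex $w$ has the largest $|r_w|$ in the triangle.

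We claim that $r_ur_v\ge-|r_u+r_v+r_w|\,|r_w|$. This is clear if $r_ur_v\ge0$. Otherwise it follows from

$$|r_u+r_v+r_w|\ge|r_w|-\big||r_u|-|r_v|\big|\ge\min(|r_u|,|r_v|).$$

The sums of $r$ and of $z$ over any triangle agree. The triangles that are not large contribute $O(\|r\|^2/(\alpha^2N))$ to $r^TA'_Sr$. By Cauchy–Schwarz,

$$r^TA'_Sr\ge-O(\|z\|\|r\|)-O(\alpha^2)\|r\|^2 .$$

Also $r^T(-A-\frac23P)r\ge\frac13\|Pr\|^2-2\|z\|^2$. The vector $d=J_S^{-1}r$ is within $O(\alpha)\|r\|$ of $r$, so for small $\alpha$ equation (4) yields

$$d^TH_Sd\ge\|z\|^2+\tfrac\alpha3\|r\|^2-O(\alpha)\|z\|\|r\|-O(\alpha^2)\|r\|^2\ge\tfrac\alpha4\|r\|^2 .\tag{5}$$

By (3), each iteration multiplies the energy by at most $1-\alpha/8$.

*Divergence of fixed schedules*: Every forest omits at least $N$ triangle edges, and $P_{u,v}=-1/(3N)$ on each of them. Hence $\operatorname{tr}(PE_S)\le\frac23-\frac43=-\frac23$. From $T_S=I-J_S^{-1}H_S$ we obtain

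$$T_S=P+O(\alpha),\qquad T_SP=P-\alpha E_SP+O(\alpha^2).$$

The compression of $T_S$ to the range of $P$ thus has determinant at least $1+\frac23\alpha-O(\alpha^2)$.

Now pass to exterior squares. The matrix $\wedge^2P$ projects onto a unit vector $\omega$, and $\|\wedge^2T_S-\wedge^2P\|\le C\alpha$ for an absolute constant $C$. The determinant just estimated is $\langle\omega,(\wedge^2T_S)\omega\rangle$. Therefore $\wedge^2T_S$ maps each $\omega+y$ with $y\perp\omega$ and $\|y\|\le2C\alpha$ to a vector of the same form times a scalar of at least $1+\alpha/2$. For every word of length $n$,

$$\|T_w\|^2\ge\|\wedge^2T_w\|\ge(1+\alpha/2)^n .$$

A standard Gaussian vector $e$ satisfies $\|T_we\|\le\|T_w\|/n^2$ with probability at most $1/n^2$. The Borel–Cantelli lemma gives (b).

*Openness*: The proof of (b) tolerates small perturbations of $J$. For (a), consider the pairs $(r,S)$ with $\|r\|=1$ and $S$ selected by (1). As a perturbed model tends to $J$, its pairs accumulate only at pairs selected for $J$. By compactness, (5) persists with $\alpha/5$ in place of $\alpha/4$. $\square$

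We next consider choosing several trees jointly. Let $\mathcal C$ be the class of valid models in which every $h$ has a convergent schedule. Let $\mathcal C_K$ be the class in which, for every $e\ne0$, some word of length at most $K$ strictly reduces the energy of $e$. Energies can be compared without knowing the solution, because they differ from $\hat x^TJ\hat x-2h^T\hat x$ by a constant. A compactness argument that is standard for switched systems [8, 10] relates these classes.

**Proposition 2** *We have $\mathcal C=\bigcup_K\mathcal C_K$. On $\mathcal C_K$, repeatedly applying the best word of length at most $K$ converges geometrically.*

**Proof**: If $J\in\mathcal C_K$, the continuous function $\min_{|w|\le K}\|T_we\|_J$ has a maximum below $1$ on the sphere $\|e\|_J=1$. Within a word, the error grows by at most a fixed factor. Conversely, if $J\in\mathcal C$, the open sets $\{e:\|T_we\|_J<1\}$ cover that sphere, and finitely many of them suffice. $\square$

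## 5 Undecidability in nearly walk-summable models

**Theorem 2** *For every $\eta>0$ there are a graph $\mathcal G$ and an algorithm that converts each seven-pair instance of Post's problem into a rational unit-diagonal model $J$ on $\mathcal G$ with the following properties. The eigenvalues of $J$ lie in $(1-\eta,2+\eta)$, we have $\varrho(\bar R)<1+\eta$, and $J_S\succ0$ for every forest $S$. Moreover:*

*(a) If the instance is solvable, some cyclic schedule of spanning trees converges geometrically for every $h$.*

*(b) If it is not solvable, then for $h=\mathbf 1$ the error stays bounded away from zero under every schedule of forests.*

The existence of a convergent schedule is therefore undecidable whether it may use forests or only spanning trees, whether it is cyclic or adaptive, and whether it must work for a given input or for all inputs.

We first build one model that lies exactly at the threshold of convergence and has ten distinguished spanning trees. We then show that, near this model, the other forests cannot produce convergence unless the ten trees do. Last, we perturb the model so that these trees multiply the matrices of Section 2.2. Normalization of the diagonal is postponed to the end.

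### 5.1 A critical model

The vertices form $N$ identical *cells*, indexed by $i=1,\dots,N$. We begin with a weighted directed graph whose vertices are called *anchors*. Cell $i$ has two special anchors $o_i^+$ and $o_i^-$. For each *letter* $s\in\{1,\dots,9\}$ it has:

- a directed path of $1600$ arcs from $o_i^+$ to $o_i^-$ through private anchors, each arc of weight $\alpha(20^s+1)$;
- one arc from $o_i^-$ to $o_{i+1}^+$ of weight $\alpha20^s$, with indices modulo $N$.

The undirected *skeleton* is built from this directed graph. Replace each arc by a *switch* vertex, placed in the cell of its tail and joined to the tail and the head by two edges with the arc's weight. Give each cell a *root*, joined to all of its anchors by edges of weight $\beta=20^{10}\alpha$. Join the roots of cells $i$ and $i+1$, for $i<N$, by edges of weight $\beta$. The number $k$ of vertices per cell is an absolute constant.

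Let $J_{\rm sk}$ have these weights as its off-diagonal entries. Its diagonal entries are $1$, except for $1+\beta$ at the first and last roots. This correction makes $J_{\rm sk}$ preserve *cell-constant* vectors, meaning vectors that repeat the same $k$ entries in every cell.

For a set $F$ of arcs, define a spanning tree $S(F)$. It contains all edges of weight $\beta$, and it attaches each switch to its head if its arc is in $F$ and to its tail otherwise. Let $F_s$ be the set of arcs of letter $s$, and let $F_0=\emptyset$. The *distinguished trees* are $S(F_0),\dots,S(F_9)$. We write $J_s$ and $T_s$ for their matrices. Each $J_s$ preserves cell-constant vectors and acts on them as a symmetric $k\times k$ matrix $\hat J_s$.

Let $\partial F$ be the vector whose entry at an anchor is the weight of $F$ entering it minus the weight leaving it, with zeros elsewhere. Then

$$J_{S(F)}\mathbf 1=J_0\mathbf 1+\partial F .\tag{6}$$

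For every $s\ge1$, the vector $\partial F_s$ equals $\alpha$ at each $o_i^-$, equals $-\alpha$ at each $o_i^+$, and vanishes elsewhere. So $f=\hat J_s\mathbf 1$ does not depend on $s\ge1$. Put $g=\mathbf 1^Tf$.

Weak edges now let us prescribe the action of the model on cell-constant vectors. Write $\hat J_0+L$ for the action of $J_{\rm sk}$ on these vectors. Let $\Omega$ be the $N\times N$ matrix with entries $0$ when $i-j\equiv0,\pm1\pmod N$ and $1/(N-3)$ otherwise. For a symmetric $k\times k$ matrix $X$, define

$$J[X]=J_{\rm sk}+\Omega\otimes(X-L).\tag{7}$$

This matrix agrees with $J_{\rm sk}$ on the diagonal and on the skeleton. It acts on cell-constant vectors as $\hat J_0+X$.

The *critical model* is $J^\circ=J[X^\circ]$ with $X^\circ=ff^T/g$. We mark its associated matrices with $\circ$. By construction,

$$J^\circ\mathbf 1=J_0\mathbf 1+J_s\mathbf 1\qquad(s\ge1).\tag{8}$$

From now on $P$ is the orthogonal projection onto $\mathbf 1$, and $\eta_0=\min(\eta,1)/1000$. As $\beta\to0$, we have $X^\circ-L\to\mathbf 1\mathbf 1^T/k$. Also $\Omega=\mathbf 1\mathbf 1^T/N+O(1/N)$ in norm. Fix $\beta<\eta_0$ small, with $1+\beta$ a rational square, and then fix $N$ large. Using the forest bound of Section 2.1, we can ensure that:

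- all entries of $X^\circ-L$ are positive;
- every edge outside the skeleton is lighter than every skeleton edge;
- $\|J^\circ-I-P\|\le\eta_0$, and $\|J^\circ_S-I\|\le\eta_0$ for all forests $S$.

In particular $\|T^\circ_S-P\|\le4\eta_0$. Let $\mathcal G$ be the graph of $J^\circ$. It is also the graph of $J[X]$ for all $X$ near $X^\circ$. By Kruskal's algorithm, the forests that maximize $\mathbf 1^TJ^\circ_S\mathbf 1$ are exactly the trees $S(F)$.

### 5.2 Only the distinguished trees matter

**Proposition 3** *There is a $\delta>0$ with the following property. Let $J=J[X]$ with $\|X-X^\circ\|\le\delta$, and suppose that*

$$\varrho\big(T_0T_{s_n}\cdots T_0T_{s_1}\big)\ge1\quad\text{for all }n\ge1\text{ and }s_1,\dots,s_n\in\{1,\dots,9\}.\tag{9}$$

*If $e^{(0)}\ne0$ and $\|e^{(0)}-Pe^{(0)}\|\le\|Pe^{(0)}\|$, then the error stays bounded away from zero under every schedule.*

**Proof**: Let $Q$ be the split energy of $J^\circ$ with $\mathcal V_-=\operatorname{span}(\mathbf 1)$. Explicitly,

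$$Q(e)=\frac{2(\mathbf 1^TJ^\circ e)^2}{\mathbf 1^TJ^\circ\mathbf 1}-e^TJ^\circ e,$$

which is within $8\eta_0\|e\|^2$ of $3\|Pe\|^2-\|e\|^2$. In particular $Q(e^{(0)})>0$. We proceed in four stages.

*Monotonicity*: Each $H^\circ_S$ is within $3\eta_0$ of $I-P$, so it is positive-definite on $\mathcal V_+$. By (8), $\mathbf 1^TH^\circ_S\mathbf 1\le0$, with equality exactly for the trees $S(F)$. Proposition 1 gives

$$Q(T^\circ_Se)\ge Q(e)\quad\text{for all forests }S\text{ and all }e .$$

For $e\ne0$, equality requires that $S=S(F)$ for some $F$ and that $d$ be a multiple of $\mathbf 1$.

If $Q(e)\ge0$, then $\|Pe\|^2\ge0.33\|e\|^2$. Using $\|T^\circ_S-P\|\le4\eta_0$ for the first step and monotonicity afterwards, we obtain

$$Q(T^\circ_we)\ge\tfrac12\|e\|^2\qquad\text{if }Q(e)\ge0\text{ and }w\text{ is nonempty}.\tag{10}$$

Call $(S,S')$ *balanced* if both are trees of the form $S(F)$ and $(J_S+J_{S'})\mathbf 1=J^\circ\mathbf 1$. Suppose that $Q(T^\circ_{S'}T^\circ_Se)=Q(e)$ for some $e\ne0$. Then equality holds at both steps, and we may scale $e$ so that the first step has $d=\mathbf 1$. The vector

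$$J^\circ T^\circ_Se=(J^\circ-J_S)\mathbf 1$$

has coordinate sum $\mathbf 1^TJ_S\mathbf 1>0$. Equality at the second step forces $S'=S(F')$ and $(J^\circ-J_S)\mathbf 1=\lambda J_{S'}\mathbf 1$. Comparing coordinate sums gives $\lambda=1$, so the pair is balanced. As there are finitely many pairs, some $c>0$ satisfies

$$Q(T^\circ_{S'}T^\circ_Se)\ge Q(e)+c\|e\|^2\qquad\text{for all unbalanced }(S,S')\text{ and all }e.\tag{11}$$

*Balanced words*: By (6) and (8), the pair $(S(F),S(F'))$ is balanced exactly when $\partial F+\partial F'=\partial F_1$. Count each arc with its multiplicity, $0$, $1$ or $2$, in $F$ and $F'$ together. The equations at private anchors make this multiplicity constant along each path. Call it $\phi_{s,i}$ on the path of letter $s$ in cell $i$, and $\phi'_{s,i}$ on the arc of that letter from cell $i$ to cell $i+1$. The equations at $o_i^-$ and $o_i^+$ read

$$\sum_s\phi_{s,i}+\sum_s20^s(\phi_{s,i}-\phi'_{s,j})=1,\qquad j=i,\ i-1 .$$

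The first sum lies between $0$ and $18$, so reduction modulo $20$ shows that it equals $1$. The differences in the second sum have size at most $2$, so they all vanish. Thus the pair is balanced exactly when $F$ and $F'$ partition some $F_s$.

Call a word balanced if all its consecutive pairs are. A balanced word of length at least two has one of two forms:

1. It alternates $S(F_0)$ with arbitrary trees among $S(F_1),\dots,S(F_9)$.
2. It alternates two fixed trees $S(F)$ and $S(F_s\setminus F)$.

We claim that $\varrho(T_w)\ge1$ for every balanced word $w$ of positive even length. For the first form this is (9), after a cyclic shift if necessary. For the second form, use the identity

$$I-T_{S'}T_S=J_{S'}^{-1}(J_S+J_{S'}-J)J_S^{-1}J .$$

Since $J_S+J_{S'}=J_0+J_s$, the determinants of $I-T_{S'}T_S$ and $I-T_0T_s$ have the same sign. Both products are within $1/4$ of $P$ for small $\delta$. Each therefore has one real eigenvalue within $1/4$ of $1$, and its other eigenvalues have modulus at most $1/4$. For each, the determinant is nonpositive exactly when the spectral radius is at least $1$. The claim now follows from (9).

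*Perturbation*: Here $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $X$ and in the word. We show that every balanced word satisfies

$$T_w=\lambda_w\big(T^\circ_w+o(1)\big),\qquad|\lambda_w|\ge1,\qquad\|T^\circ_w\|\le8\tag{12}$$

for some real $\lambda_w$.

Suppose first that $w$ has positive even length. For a balanced pair $(S,S')$, the matrix $T^\circ_S$ maps $(J^\circ)^{-1}J_S\mathbf 1$ to $(J^\circ)^{-1}J_{S'}\mathbf 1$. The word $ww$ is also balanced, so $T^\circ_w$ fixes a vector close to $\mathbf 1/2$. By Lemma 1, all powers of $T_w^\circ$ have norm at most $7$. In particular $\varrho(T^\circ_w)=1$.

Replace each factor of $T^\circ_w$ by $T^\circ_S+\zeta(T_S-T^\circ_S)$, and call the product $A(\zeta)$. Lemma 1 applies on a complex disc $|\zeta|\le Z$, where $Z\to\infty$ as $\delta\to0$. On this disc $A(\zeta)/a_0(\zeta)$ is holomorphic and has norm at most $3$. The Schwarz lemma gives

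$$\big\|T_w/a_0(1)-T^\circ_w/a_0(0)\big\|\le6/Z .$$

Since $|a_0(0)|\le7$, the matrix $T_w$ is a real multiple of $T^\circ_w+o(1)$. The spectral radius is uniformly continuous on bounded sets of matrices of a fixed size, so this last matrix has spectral radius $1+o(1)$. Thus (12) holds with $|\lambda_w|=\varrho(T_w)\ge1$. The empty word is trivial, and a word of odd length only adds one factor $T^\circ_S+o(1)$.

*Arbitrary schedules*: Scan any finite word from the start, and close a *block* as soon as its last two forests form an unbalanced pair. Each block consists of a possibly empty balanced word followed by an unbalanced pair. After the last block, a possibly empty balanced word remains.

Let $Q(e)\ge0$. Monotonicity, (10), (11) and the bound $Q\le3\|\cdot\|^2$ show that every block $w$ satisfies

$$Q(T^\circ_we)\ge Q(e)+\tfrac c6\|e\|^2 .$$

The approximation in (12) extends to blocks, since they have only two further factors. Hence $Q(T_we)\ge Q(e)$ for all blocks once $\delta$ is small. For a nonempty balanced remainder, (10) and (12) give

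$$Q(T_we)\ge\big(\tfrac12-o(1)\big)\|e\|^2\ge Q(e)/7 .$$

Therefore $3\|e^{(n)}\|^2\ge Q(e^{(n)})\ge Q(e^{(0)})/7>0$ for all $n$. $\square$

### 5.3 Programming the distinguished trees

We first show that the matrices $\hat J_s^{-1}$ have independently adjustable compressions.

**Lemma 2** *There is a rational $\tau>0$ with the following property. Given rational symmetric $21\times21$ matrices $Y_1,\dots,Y_9$ of norm at most $\tau$, and $Y_0=0$, one can compute a rational $k\times21$ matrix $\Xi$ such that*

$$\Xi^T\hat J_t^{-1}\Xi=I+Y_t,\qquad\Xi^T\hat J_t^{-1}f=0\qquad(0\le t\le9).$$

**Proof**: Consider the path of letter $s$, with arc weight $\omega$. Let $p_j$ be its $j$th anchor and $q_j$ the switch on the arc from $p_j$ to $p_{j+1}$. We identify vertices with coordinate vectors. In $\hat J_s$ the private anchor $p_j$ is paired with $q_{j-1}$, and in every other $\hat J_t$ it is paired with $q_j$. Each pair meets the rest of the tree only through the edge from its anchor to the root.

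For two positions $j,j'$ and a *type* $\kappa\in\{-1,0,1\}$, put

$$\xi=(p_j+\kappa q_j)-(p_{j'}+\kappa q_{j'}).$$

On each of the nine paths choose $84$ such vectors of each type, using distinct positive multiples of $3$ as positions.

To compute $\hat J_t^{-1}\xi$, it suffices to invert the blocks $\left(\begin{smallmatrix}1&\omega\\ \omega&1\end{smallmatrix}\right)$ on the pairs that meet $\xi$. Indeed, the resulting anchor values sum to zero, so the equation at the root holds with root value zero. It follows that distinct chosen vectors are orthogonal under every $\hat J_t^{-1}$, and that

$$\xi^T\hat J_t^{-1}\xi=\frac{2(1+\kappa^2-2\kappa\omega)}{1-\omega^2}+\frac{4\kappa\omega}{1-\omega^2}\,[t=s],\tag{13}$$

where $[t=s]$ is an indicator. For $t\ge1$ we have $\xi^T\hat J_t^{-1}f=\xi^T\mathbf 1=0$. The same holds for $t=0$, because $f-\hat J_0\mathbf 1$ is supported on $o^\pm$, where $\hat J_0^{-1}\xi$ vanishes.

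Set $\Xi=\sum_\xi\xi\,y_\xi^T$, so that

$$\Xi^T\hat J_t^{-1}\Xi=\sum_\xi(\xi^T\hat J_t^{-1}\xi)\,y_\xi y_\xi^T .$$

By symmetric elimination and Lagrange's four-square theorem, every rational positive-semidefinite $21\times21$ matrix can be written, computably, as a sum of $84$ matrices $yy^T$ with $y$ rational.

On path $s$, choose the $y_\xi$ so that the second term of (13) contributes $Y_s+\tau I$ from type $1$ and $-\tau I$ from type $-1$. The first terms of all these vectors add up to a positive-semidefinite matrix that does not depend on $t$ and has norm $O(\tau)$. For small $\tau$ it is at most $I$, and the vectors of type $0$ can supply the difference. $\square$

We now encode an instance of Post's problem. Let $\epsilon>0$ be rational, and define the $20\times20$ matrices

$$\Sigma=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad\Gamma'=\frac{\epsilon\Sigma-\epsilon^2I}{1+\epsilon^2}.$$

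A direct calculation gives

$$\Gamma'+\Gamma'^2=\nu\Sigma,\qquad\nu=\frac{\epsilon(1-\epsilon^2)}{(1+\epsilon^2)^2}.$$

Letters $1,\dots,7$ carry the matrices of Section 2.2: put $C_s=B_s\oplus B_s^T$ and $u_s=0$. Letters $8$ and $9$ write and read: put $C_8=C_9=0$, $u_8=(0,a)$ and $u_9=(b,0)$. For a rational $\theta\in(0,1)$, set

$$Y_s=\begin{pmatrix}0&\theta u_s^T\\ \theta u_s&\nu^{-1}\Sigma(\theta C_s-\Gamma'^2)\end{pmatrix}.$$

These matrices are symmetric, and $\|\Gamma'^2\|/\nu=O(\epsilon)$. For a fixed small $\epsilon$, we can therefore compute from the instance a $\theta$ that makes every $\|Y_s\|\le\tau$.

Write the matrix supplied by Lemma 2 as $\Xi=[\,\xi_0\ \ \Xi'\,]$, where $\xi_0$ is its first column. Define

$$U=[\,f+\epsilon\xi_0\ \ \ \Xi'\,],\qquad\Gamma=\frac1{g+\epsilon^2}\oplus\Gamma',\qquad J=J[\,U\Gamma U^T\,].\tag{14}$$

The identity $\Xi^T\hat J_0^{-1}\Xi=I$ bounds $\Xi$ independently of the instance. Hence $U\Gamma U^T=X^\circ+O(\epsilon)$ uniformly, and one fixed $\epsilon$ places every instance within the range of Proposition 3. Only $\theta$ and $\Xi$ have to be computed from the input.

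**Lemma 3** *In model (14), suppose that the residual equals $Uy$ in every cell. After the trees $S(F_s)$ and $S(F_0)$, with $s\ge1$, it equals $UM_sy$ in every cell, where*

$$M_s=\begin{pmatrix}1&\epsilon\mu\theta\,u_s^T\\ \epsilon\nu\theta\,\Sigma u_s&\theta C_s\end{pmatrix}.\tag{15}$$

*Here $\mu>0$ does not depend on $s$ or on the instance, and it stays bounded as $\epsilon\to0$.*

**Proof**: Put $G_t=U^T\hat J_t^{-1}U$ and $g_0=f^T\hat J_0^{-1}f$. Lemma 2 gives $G_0=(g_0+\epsilon^2)\oplus I$ and

$$G_s=\begin{pmatrix}g+\epsilon^2&\epsilon\theta u_s^T\\ \epsilon\theta u_s&I+\nu^{-1}\Sigma(\theta C_s-\Gamma'^2)\end{pmatrix}.$$

Up to a minus sign, a step with tree $S(F_t)$ multiplies a cell-constant residual by $(\hat J_0+U\Gamma U^T)\hat J_t^{-1}-I$. The first step therefore gives

$$\hat J_0\hat J_s^{-1}Uy+U(\Gamma G_s-I)y .$$

The second multiplies this by $U\Gamma U^T\hat J_0^{-1}$, and the two signs cancel. The result is $UM_sy$ with

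$$M_s=I+(I+\Gamma G_0)(\Gamma G_s-I).$$

Substitution, using $(I+\Gamma')\Gamma'=\nu\Sigma$, gives (15) with $\mu=(g+g_0+2\epsilon^2)/(g+\epsilon^2)^2$. $\square$

**Proof of Theorem 2**: Since $G_0\succ0$, the matrix $U$ has full column rank. So the $M_s$ represent the matrices $T_0T_s$ on a common invariant subspace.

*Unsolvable instances*: Expand the top-left entry of $M_{s_n}\cdots M_{s_1}$ as a sum over paths between the two blocks of (15). The path that stays in the first block contributes $1$. Every other path contributes a product of weights of excursions into the second block. An excursion that leaves at time $i$ and returns at time $j$ has weight equal to a positive multiple of

$$u_{s_j}^TC_{s_{j-1}}\cdots C_{s_{i+1}}\Sigma u_{s_i}.$$

This vanishes unless $\{s_i,s_j\}=\{8,9\}$ and all intermediate letters are at most $7$. In that case it equals $b^TB_{s_{j-1}}\cdots B_{s_{i+1}}a$, or the same expression with the factors $B$ in reverse order. By Section 2.2 it is nonnegative.

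Every product of the $M_s$, and every power of such a product, thus has top-left entry at least $1$. This proves (9), and Proposition 3 applies.

*Solvable instances*: Let $j_1,\dots,j_n$ be a solution. Repeat the letters $8,j_1,\dots,j_n,9$ cyclically, following the tree of each letter by $S(F_0)$. Consider a state $y=(y_0,0,tb)\in\mathbb R\times\mathbb R^{10}\times\mathbb R^{10}$. Because $a^Tb=0$, letter $8$ maps it to $(y_0,\epsilon\nu\theta y_0a,0)$. Since $b^TB_{j_n}\cdots B_{j_1}a=-1$, the state at the end of the cycle is

$$\big((1-\epsilon^2\mu\nu\theta^{n+2})\,y_0,\ 0,\ \epsilon\nu\theta y_0b\big).$$

This has the original form, and the multiplier of $y_0$ lies in $(0,1)$ for small $\epsilon$. So the error tends to zero when the initial residual is $f+\epsilon\xi_0$ in every cell. That initial error is close to $\mathbf 1/2$. By Lemma 1, the powers of the full cycle matrix tend to zero, which gives geometric convergence for every $h$.

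*Normalization*: Rescale the first and last roots to obtain a unit diagonal. The entries stay rational because $1+\beta$ is a square. The bounds of Section 5.1 give the stated eigenvalue range and $J_S\succ0$. All off-diagonal entries are nonnegative, so $\bar R=J-I$ and $\varrho(\bar R)<1+\eta$. For $h=\mathbf 1$, the initial error in the unnormalized variables is close to $\mathbf 1/2$, so it satisfies the hypothesis of Proposition 3. $\square$

**Corollary 1** *Membership of a rational model in $\mathcal C$ is semidecidable but not decidable. For every computable function $K$, there is a model $J$ on $\mathcal G$ that a cyclic schedule solves for all inputs, together with a nonzero input whose error energy cannot be reduced by any sequence of at most $K(J)$ forests.*

**Proof**: Membership in $\mathcal C_K$ is a first-order statement over the reals, so it is decidable by Tarski's theorem. Proposition 2 then makes $\mathcal C$ semidecidable, and Theorem 2 makes it undecidable. If every model arising from a solvable instance belonged to $\mathcal C_{K(J)}$, testing this membership would decide Post's problem. $\square$

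## 6 Discussion

Consider the models that are walk-summable, solvable by one forest, solvable by a cyclic schedule, solvable adaptively, and valid. These five classes form a strictly increasing chain. The first separation follows from the example in Section 3, the third from Theorem 1, and the fourth from Theorem 2(b). The second holds because solvability by one forest is decidable and solvability by a cyclic schedule is not. In particular, no computable refinement of walk-summability can characterize the models that cyclic or adaptive schedules solve.

These results concern what can be achieved by the choice of trees alone. The models we construct are well conditioned, and damping would solve them quickly. Their graphs are large and dense, and the convergent cycles of Theorem 2 can be extremely slow. We do not know whether undecidability persists on graphs of small degree, or when the thin hypertrees of [1] are allowed. It would also be interesting to use the split energy (2) as a practical test for when no choice of trees can succeed.

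## References

[1] V. Chandrasekaran, J. K. Johnson, and A. S. Willsky. Adaptive embedded subgraph algorithms using walk-sum analysis. In *Advances in Neural Information Processing Systems 20*, 2007.

[2] E. Sudderth, M. Wainwright, and A. Willsky. Embedded trees: Estimation of Gaussian processes on graphs with cycles. *IEEE Transactions on Signal Processing*, 52(11), 2004.

[3] D. Malioutov, J. Johnson, and A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7, 2006.

[4] V. Chandrasekaran, J. Johnson, and A. Willsky. Estimation in Gaussian graphical models using tractable subgraphs: A walk-sum analysis. *IEEE Transactions on Signal Processing*, 56(5), 2008.

[5] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2, 1969.

[6] J. Johnson, D. Bickson, and D. Dolev. Fixing convergence of Gaussian belief propagation. arXiv:0901.4192, 2009.

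[7] Y. Liu, V. Chandrasekaran, A. Anandkumar, and A. Willsky. Feedback message passing for inference in Gaussian graphical models. arXiv:1105.1853, 2011.

[8] D. Stanford and J. Urbano. Some convergence properties of matrix sets. *SIAM Journal on Matrix Analysis and Applications*, 15(4), 1994.

[9] J. Tsitsiklis and V. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. *Mathematics of Control, Signals, and Systems*, 10, 1997.

[10] R. Jungers and P. Mason. On feedback stabilization of linear switched systems via switching signal control. *SIAM Journal on Control and Optimization*, 55(2), 2017.

[11] M. Paterson. Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics*, 49, 1970.

[12] P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21, 1969.

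[13] R. Varga. *Matrix Iterative Analysis*. Springer-Verlag, 2000.

[14] H. H. Rugh. Cones and gauges in complex spaces: Spectral gaps and complex Perron–Frobenius theory. *Annals of Mathematics*, 171, 2010.

[15] Y. Matiyasevich and G. Sénizergues. Decision problems for semi-Thue systems with a few rules. *Theoretical Computer Science*, 330, 2005.
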